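# A central limit theorem for the Brier game

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vovk's probability theory for the Brier (square-loss) game, an event is unlikely if a learner can make sure of outperforming the expert whenever it happens. The theory has laws of large numbers and a law of the iterated logarithm; in this paper we find its central limit theorem. The limit is not Gaussian. It is the value of an optimal stopping problem for Brownian motion, and it contains the normal law and Hoeffding's bound as its two extreme cases. In a game of duration $T$ the error is $O(\sqrt{\ln T/T})$, uniformly over all subsets of the real line. As an application we find the asymptotically exact constant in the worst-case weak law of large numbers. Finally, we show that the same limit appears in a wide class of games with bounded smooth loss functions.

*Keywords:* Central limit theorem; Optimal stopping; Prediction with expert advice

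## 1. Introduction

Most work on prediction with expert advice asks the learner to keep up with the experts. Vovk [15] asked when the learner can outperform an expert, and found that for the square loss the answers look like the limit theorems of probability theory. One classical theorem is absent from his list, the central limit theorem. As far as we know, it has not been asked what takes the place of the normal distribution in this theory.

Suppose that on each of $T$ days an expert announces a chance of rain $\gamma_t\in[0,1]$, learns the outcome $\omega_t$, and loses $(\omega_t-\gamma_t)^2$. A learner, who hears each forecast before giving his own, names in advance a set $A$ of suspicious values of the normalized error

$$X_T=\frac{2}{\sqrt T}\sum_{t=1}^T(\omega_t-\gamma_t).$$

Let $C$ be the largest margin by which he can be sure of outperforming her if $X_T\in A$. We will see that $e^{-2C}$ plays the role of the probability of this event. Our main result (Theorem 3) implies that

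$$e^{-2C}=\sup_{\tau}\mathbf E\exp\left(-\frac{\operatorname{dist}(W_\tau,A)^2}{2(1-\tau)}\right)+O\left(\sqrt{\frac{\ln T}{T}}\right),\tag{1}$$

where $W$ is a standard Brownian motion and $\tau$ ranges over its stopping times with values in $[0,1)$. The error term does not depend on $A$, which need not even be measurable.

The reason for (1) is that the expert's error has two sources. Noise leaves the learner no expected advantage, but it cannot be steered. Bias can be steered, but it gives him an advantage quadratic in its size. His adversaries could interleave the two in any way. We show that they do essentially as well by tossing a fair coin until a time of their choice and then moving to $A$ at constant speed.

The weak law of large numbers of [15, Theorem 11] says that the learner can outperform the expert by more than $C$ unless her mean error is at most $R/\sqrt T$ in absolute value, where $R^2=C+\frac12\ln2$. In Section 4 we find the asymptotically best $R$. It is smaller for every $C$, and it tends to $0$ as $C\to0$. The latter effect cannot be obtained from any regret bound against constant recalibrations of the expert, which is the method of [15]. In Section 5 we show that the limit in (1) does not depend on the loss function within a wide class, in the spirit of the programme of [15, Section 9].

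Several non-classical central limit theorems are related to ours. In those of Shafer and Vovk [12] and Peng [10] the gains from betting are linear in the stakes, so there is no quadratically priced bias. Scaling limits with linear losses are studied by Drenska and Kohn [6], and with convex trading costs by Dolinsky and Soner [5]. When the variance may degenerate, the general methods of Krylov [8] and Blessing et al. [2] give the rate $T^{-1/6}$ for Lipschitz payoffs, or $T^{-1/4}$ under additional assumptions. Song [13] has recently obtained a bound of order $(1+\ln T)/\sqrt T$ for Peng's theorem. These results concern other recursions. The special structure of the Brier game allows us to identify the limit explicitly and to dispense with all regularity of the payoff in $X_T$.

Our proof uses three known devices: minimax duality for prediction games (as in Abernethy et al. [1]), Skorokhod embedding as a tool for approximating optimal stopping problems (as in Lamberton and Rogers [9]), and the easy half of the variational formula of Boué and Dupuis [3]. The standard facts about Brownian motion that we need can be found in [11].

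## 2. Main definitions

The *Brier game of duration $T$* is the following perfect-information game:

for $t=1,\dots,T$
  Expert announces $\gamma_t\in[0,1]$
  Learner announces $\gamma_t^{\rm L}\in[0,1]$
  Nature announces $\omega_t\in[0,1]$
end for

A prediction $\gamma$ costs $(\omega_t-\gamma)^2$, and $\mathrm{Loss}_n$ denotes a player's total cost over the first $n$ trials. Put

$$x_t=2(\omega_t-\gamma_t),\qquad G_n=2\bigl(\mathrm{Loss}_n(\text{Expert})-\mathrm{Loss}_n(\text{Learner})\bigr),\tag{2}$$

$$S_n=\sum_{t=1}^n x_t,\qquad X_T=\frac{S_T}{\sqrt T},\qquad V_T=\frac1T\sum_{t=1}^T x_t^2.\tag{3}$$

We call $G_n$ Learner's *gain*. The statistic $V_T$ is four times Expert's mean loss.

As in [15], Learner *can guarantee* a property if one of his strategies ensures it against all moves of the other players, and Expert is *$C$-adequate* if $G_T\le2C$.

**Definition 1.** The *Brier expectation* of a bounded non-negative function $\xi$ of Expert's and Nature's moves is

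$$\mathcal B_T(\xi)=\inf\{c>0:\ \text{Learner can guarantee } \xi\le c\,e^{G_T}\}.$$

The *Brier probability* $\mathcal B_T(E)$ of an event $E$ is the Brier expectation of its indicator.

Thus Learner can guarantee the implication

$$\text{Expert is $C$-adequate}\ \Rightarrow\ E\text{ fails}\tag{4}$$

if $\mathcal B_T(E)<e^{-2C}$, and he cannot if $\mathcal B_T(E)>e^{-2C}$. The factor 2 in $G_n$ is the one for which the Aggregating Algorithm ([14]; see [15, Theorem 24]) makes $\mathcal B_T$ countably subadditive.

For example, if $0\le a\le\sqrt T$, then

$$\mathcal B_T(X_T\ge a)=\mathcal B_T(X_T=a)=e^{-a^2/2}.$$

Indeed, Learner obtains $G_T\ge aX_T-a^2/2$ by predicting $\min(1,\gamma_t+a/(2\sqrt T))$. On the other hand, $G_T\le a^2/2$ on any play with all $x_t=a/\sqrt T$. So Hoeffding's bound [7] is an exact Brier probability.

To define the limit law, put

$$k(z,r)=\exp\left(-\frac{z^2}{2r}\right),\qquad z\in\mathbb R,\ r>0.$$

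A function $F:\mathbb R\times[0,\infty)\to[0,1]$ is *$L$-regular* if $|F(x,v)-F(x,v')|\le L|v-v'|$ for all $x,v,v'$. Nothing is assumed about its dependence on $x$.

**Definition 2.** For an $L$-regular $F$ and a horizon $h>0$, put

$$g_h(w,s)=\sup_{y\in\mathbb R}F(y,s)\,k(y-w,h-s),\qquad \mathcal N_h(F)=\sup_\tau\mathbf E\,g_h(W_\tau,\tau),$$

where $\tau$ ranges over the stopping times of $W$ with values in $[0,h)$. We write $\mathcal N$ for $\mathcal N_1$.

The function $g_h$ is continuous on $\mathbb R\times[0,h)$, being a supremum of locally equi-Lipschitz functions. So the expectation exists.

## 3. Central limit theorem

**Theorem 3.** *There is an absolute constant $K$ such that, for all $T\ge2$, $L\ge0$ and $L$-regular $F$,*

$$\bigl|\mathcal B_T(F(X_T,V_T))-\mathcal N(F)\bigr|\le K(1+L)\sqrt{\frac{\ln T}{T}}.$$

*The same is true if Nature is restricted to the outcomes $0$ and $1$ or, alternatively, if Expert must always predict $\frac12$.*

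Formula (1) is the case $F(x,v)=\mathbf 1_A(x)$, $L=0$. Convergence uniform over all sets has no counterpart for classical coin tossing, where $X_T$ is confined to a lattice.

The theorem also gives a meaning to the stopping time in (1): it corresponds to $V_T$. When Expert's mean loss is prescribed, the optimization disappears.

**Corollary 4.** *Let $A\subseteq\mathbb R$ be non-empty, $v\in[0,1]$, and $Z$ standard normal. As $\eta\downarrow0$, the upper and lower limits over $T\to\infty$ of $\mathcal B_T(X_T\in A,\ |V_T-v|\le\eta)$ both tend to*

$$\mathbf E\exp\left(-\frac{\operatorname{dist}(\sqrt v\,Z,A)^2}{2(1-v)}\right)\quad\text{if } v<1,\qquad\qquad \mathbf P(Z\in\bar A)\quad\text{if } v=1.$$

An expert whose mean loss is $\frac14$ therefore obeys the normal law. For one whose mean loss is near $0$ the answer is $\exp(-\operatorname{dist}(0,A)^2/2)$, and the probability of a union is the maximum of the probabilities.

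## 4. Weak law of large numbers

For $a>0$, let

$$N(a)=\sup_{\tau<1}\mathbf E\,k\bigl((a-|W_\tau|)^+,1-\tau\bigr).$$

By Theorem 3 this is the limit of $\mathcal B_T(|X_T|>a)$.

**Theorem 5.** *For every $C>0$ the equation $N(2R)=e^{-2C}$ has a unique solution $R=R(C)>0$. Consider the implication*

$$\text{Expert is $C$-adequate}\ \Rightarrow\ \left|\frac1T\sum_{t=1}^T(\omega_t-\gamma_t)\right|\le\frac{R}{\sqrt T}.\tag{5}$$

*If $R>R(C)$, Learner can guarantee it for all sufficiently large $T$. If $0<R<R(C)$, then for all sufficiently large $T$ he cannot. Moreover,*

$$C\le R(C)^2<C+\frac{\ln2}{2}\qquad\text{for all } C>0,\tag{6}$$

$$R(C)^2=C+\frac{\ln2}{2}-\frac{1+\ln(16C)}{32C}+O\left(\frac{\ln^2C}{C^2}\right)\qquad(C\to\infty),\tag{7}$$

$$R(C)\sim\frac{\pi}{\sqrt{32\ln(1/C)}}\qquad(C\to0).\tag{8}$$

So the additive constant $\frac12\ln2$ of [15, Theorem 11] is the best one that serves all $C$, although it can be improved for each particular $C$.

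**Remark 6.** The strategies behind (8) cannot be obtained by competing with the recalibrated experts $\gamma_t+\varepsilon$. Any family of bounds

$$\mathrm{Loss}_T(\text{Learner})\le\sum_{t=1}^T(\omega_t-\gamma_t-\varepsilon)^2+c(\varepsilon)$$

amounts to $G_T\ge\varphi(X_T)$ for a convex function $\varphi$. It yields (5) when $\varphi(x)>2C$ for $|x|>2R$. Let Expert predict $\frac12$, let Nature toss a fair coin, and put $\mu_T=\mathbf E|X_T|$. By symmetry and Jensen's inequality,

$$0\ge\mathbf EG_T\ge\tfrac12\bigl(\varphi(\mu_T)+\varphi(-\mu_T)\bigr).$$

Hence this method requires $R\ge\mu_T/2\to1/\sqrt{2\pi}$, however small $C$ is.

## 5. Other games

A *smooth game* has the protocol of Section 2 and the loss function

$$\lambda(\omega,\gamma)=\psi(\omega)-\psi(\gamma)-\psi'(\gamma)(\omega-\gamma),$$

where $\psi''$ is positive and Lipschitz on $[0,1]$. We choose the unit of loss so that

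$$\max_{\gamma\in[0,1]}\gamma(1-\gamma)\psi''(\gamma)=1.\tag{9}$$

In such a game we replace (2) by

$$x_t=\sqrt{\psi''(\gamma_t)}\,(\omega_t-\gamma_t),\qquad G_n=\sum_{t=1}^n\bigl(\lambda(\omega_t,\gamma_t)-\lambda(\omega_t,\gamma_t^{\rm L})\bigr),$$

and keep (3) and Definition 1. The choice $\psi(\gamma)=2\gamma^2$ gives back the Brier game. The choice $\psi(\gamma)=\sqrt{2\gamma^2+2(1-\gamma)^2}$ gives, on binary outcomes, a multiple of the spherical loss (see [16]).

**Theorem 7.** *For every smooth game there is a constant $K$ such that, for all $T\ge2$, $L\ge0$ and $L$-regular $F$,*

$$\bigl|\mathcal B_T(F(X_T,V_T))-\mathcal N(F)\bigr|\le K(1+L)\,T^{-1/6}\ln T.$$

*The same is true if Nature is restricted to the outcomes $0$ and $1$.*

For comparison, the log-loss game has binary outcomes and $\psi''(\gamma)=1/(\gamma(1-\gamma))$, so it is not smooth in our sense. There $x_t$ has variance 1 under Expert's forecast for every $\gamma_t\in(0,1)$. This corresponds to the case $v=1$ of Corollary 4, which is the classical one.

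## 6. Proofs

We write $K$ for positive constants that depend only on the game and may change from line to line. In proving Theorems 3 and 7 we may assume that $T$ is large, since the two quantities being compared lie in $[0,1]$. Sections 6.1 and 6.2 apply to every smooth game; in the Brier game $\lambda(\omega,\gamma)=2(\omega-\gamma)^2$.

### 6.1. Strategies for Learner and his adversaries

Learner's gain at one trial is

$$\ell(\omega)=\lambda(\omega,\gamma)-\lambda(\omega,\gamma^{\rm L}).$$

This is an affine function of $\omega$, namely the tangent at $\gamma^{\rm L}$ to the convex function $\lambda(\cdot,\gamma)$.

**Lemma 8.** *If $\gamma\in(0,1)$ and $\omega\in\{0,1\}$ has mean $\gamma$, then $\mathbf Ee^{\ell(\omega)}\le1$ for every $\gamma^{\rm L}$.*

**Proof.** Let $\mathrm{KL}(p,\gamma)$ be the binary relative entropy. Both $\lambda(p,\gamma)$ and $\mathrm{KL}(p,\gamma)$ vanish at $p=\gamma$ together with their first derivatives in $p$. By (9), their second derivatives satisfy $\psi''(p)\le1/(p(1-p))$. So $\ell(p)\le\lambda(p,\gamma)\le\mathrm{KL}(p,\gamma)$, and the Gibbs variational formula gives $\ln\mathbf Ee^{\ell(\omega)}=\max_p(\ell(p)-\mathrm{KL}(p,\gamma))\le0$. □

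A *simple strategy* for Expert and Nature prescribes, as a function of their previous moves, a prediction $\gamma_t$ and a distribution for $\omega_t$ supported on at most two points. It produces only finitely many sequences of moves. We write $p_t$ for the conditional mean of $\omega_t$.

**Lemma 9.** *Let $f$ be a bounded function of Expert's and Nature's moves, and let $u_0$ be the supremum over simple strategies of*

$$\mathbf E\left(f-\sum_{t=1}^T\lambda(p_t,\gamma_t)\right).\tag{10}$$

*Then Learner can guarantee $G_T\ge f-u_0$.*

**Proof.** Put $u_T=f$. For a history $\zeta$ of Expert's and Nature's moves in $t-1$ trials, put

$$u_{t-1}(\zeta)=\sup\bigl(\mathbf E\,u_t(\zeta,\gamma,\omega)-\lambda(\mathbf E\omega,\gamma)\bigr),$$

the supremum being over $\gamma$ and over distributions of $\omega$ on at most two points. These functions are bounded. Choosing nearly optimal moves at finitely many histories shows that the recursion ends at the number $u_0$ of the statement.

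Fix $\zeta$ and $\gamma$, and put $\varphi(\omega)=u_t(\zeta,\gamma,\omega)-u_{t-1}(\zeta)$. On an interval, the least concave majorant $\hat\varphi$ of $\varphi$ is the supremum of its two-point averages. Hence $\hat\varphi\le\lambda(\cdot,\gamma)$ on $[0,1]$.

Extend $\lambda(\cdot,\gamma)$ to $\mathbb R$ by its tangents at 0 and 1. By the separation theorem, some affine function lies above $\hat\varphi$ on $[0,1]$ and below this extension on $\mathbb R$. Its slope must equal the derivative of $\lambda(\cdot,\gamma)$ at some $\gamma^{\rm L}\in[0,1]$, and so it lies below the tangent at $\gamma^{\rm L}$. By predicting $\gamma^{\rm L}$, Learner gains at least $u_t-u_{t-1}$. It remains to sum over $t$. □

### 6.2. Embedding in Brownian motion

Fix a simple strategy, and let $m_t$ and $v_t$ be the conditional mean and variance of $x_t$. We generate its moves from a standard Brownian motion $B$.

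Put $\sigma_0=0$. If $x_t$ is to take the values $\alpha<\beta$, let $\sigma_t$ be the first time after $\sigma_{t-1}$ at which $B-B_{\sigma_{t-1}}$ hits $\alpha-m_t$ or $\beta-m_t$. If $x_t$ is to be constant, let $\sigma_t=\sigma_{t-1}$. Choose $\omega_t$ so that

$$x_t=m_t+B_{\sigma_t}-B_{\sigma_{t-1}}.$$

The moves then have the prescribed distribution. Given the path up to $\sigma_{t-1}$, the duration $\rho_t=\sigma_t-\sigma_{t-1}$ has mean $v_t$. It also has uniformly exponential tails, being at most the exit time from a fixed interval.

Both $\rho_t-v_t$ and $x_t^2-v_t-m_t^2$ are therefore martingale differences whose conditional moment generating functions are at most $e^{K\theta^2}$ for $|\theta|\le1/K$. Apply the maximal inequality to the corresponding exponential supermartingales, with $|\theta|$ of order $\sqrt{\ln T/T}$. It shows that, for a suitable constant $K_0$ and

$$\Delta=K_0\sqrt{T\ln T},$$

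the following holds with probability at least $1-4/T$:

$$\left|\sigma_n-\sum_{t=1}^n v_t\right|\le\Delta,\qquad\left|\sum_{t=1}^n(x_t^2-v_t-m_t^2)\right|\le\Delta\qquad\text{for all } n\le T.\tag{11}$$

### 6.3. Changing the horizon

The embedding will compare the game with Brownian problems whose horizons are slightly wrong. The next lemma bounds the resulting error without using any regularity of $F$ in its first argument.

**Lemma 10.** *If $F$ is $L$-regular and $\frac12\le h'\le h\le2$, then*

$$\mathcal N_h(F)\le\mathcal N_{h'}(F)+K(1+L)(h-h').$$

**Proof.** Put $\eta=h-h'$; we may assume $\eta\le1/16$. We compress time in such a way that the compression vanishes at the horizon. Let

$$\phi(s)=h'-(h-s)+\frac{\eta(h-s)^2}{h^2},\qquad a(s)^2=\phi'(s)=1-\frac{2\eta(h-s)}{h^2},$$

with $a>0$. Then $\phi$ maps $[0,h]$ increasingly onto $[0,h']$, $\frac34\le a^2\le1$, and $|a'|\le K\eta$. Define a process $Y$ on $[0,h']$ by

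$$Y_{\phi(s)}=a(s)W_s=\int_0^s a(q)\,dW_q+\int_0^s a'(q)W_q\,dq.$$

In the new time the first integral is a standard Brownian motion. The second is a drift whose rate is $Y$ times a deterministic coefficient of absolute value at most $K\eta$. By Girsanov's theorem, the law of $Y$ is equivalent to Wiener measure and has relative entropy at most $K\eta^2$ with respect to it. By Pinsker's inequality, the total variation distance is at most $K\eta$.

Let $\tau<h$ be a stopping time of $W$. Then $\tau'=\phi(\tau)<h'$ is a stopping time of $Y$, and so

$$\mathbf E\,g_{h'}(Y_{\tau'},\tau')\le\mathcal N_{h'}(F)+K\eta.$$

With $r=h-\tau$ and $r'=h'-\tau'$ we have

$$|\tau-\tau'|\le\eta,\qquad(1-2\eta)r\le r'\le r,\qquad|Y_{\tau'}-W_\tau|\le8\eta r|W_\tau|.$$

The kernel satisfies $|\partial_zk|\le r^{-1/2}$ and $|\partial_rk|\le1/r$. Therefore

$$|g_h(W_\tau,\tau)-g_{h'}(Y_{\tau'},\tau')|\le L\eta+8\eta\sqrt r\,|W_\tau|+\ln\frac r{r'}.$$

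It remains to take expectations and use $\mathbf E|W_\tau|\le\sqrt2$. □

### 6.4. Proof of Theorem 3: the upper bound

Restricting Learner's adversaries can only decrease $\mathcal B_T$, so it suffices to treat the unrestricted game. Put

$$\delta=\sqrt{\frac{\ln T}{T}},\qquad f=\ln\max\left(F(X_T,V_T),\frac1T\right)\in[-\ln T,0].$$

Fix a simple strategy and let $u$ be the value of (10). By Lemma 9, it is enough to prove

$$e^u\le\mathcal N(F)+K(1+L)\delta.\tag{12}$$

In the Brier game $\lambda(p_t,\gamma_t)=m_t^2/2$ and $v_t\le1$. Since $f\le0$, we have $u\le0$ and

$$H:=\mathbf E\sum_{t=1}^T m_t^2\le2|u|.$$

Embed the strategy in $B$ as in Section 6.2. The idea is to split each bias $m_t$ into two parts. The part $m_tv_t$ will be absorbed by a change of measure, and the part $m_t(1-v_t)$ will be postponed to the end.

Let $b_s=m_t$ for $s\in(\sigma_{t-1},\sigma_t]$ and $b_s=0$ for $s>\sigma_T$, and put

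$$Y_s=B_s+\int_0^s b_q\,dq.$$

Then

$$S_T-Y_{\sigma_T}=\sum_t m_t(1-v_t)+M,\qquad M=\sum_t m_t(v_t-\rho_t).\tag{13}$$

The terms of $M$ are martingale differences, so $\mathbf EM^2\le KH$. We also have

$$\mathbf E\int_0^\infty b_s^2\,ds=\mathbf E\sum_t m_t^2v_t.\tag{14}$$

Put

$$h=1+\frac{2\Delta}{T},\qquad\tau=\min(\sigma_T,T+\Delta),\qquad g=g_h\left(\frac{Y_\tau}{\sqrt T},\frac\tau T\right)+\frac{1+3L\Delta}{T}.$$

Call a path *good* if (11) holds and $\sum_t m_t^2\le\Delta$. By Markov's inequality, the remaining paths have probability at most $4/T+H/\Delta$. On a good path,

$$\tau=\sigma_T,\qquad|\tau-TV_T|\le3\Delta,\qquad hT-\tau\ge\sum_t(1-v_t)+\Delta.$$

So (13) and the Cauchy–Schwarz inequality give

$$\frac{(S_T-Y_\tau)^2}{hT-\tau}\le\sum_t m_t^2(1-v_t)+\frac{M^2}{\Delta}.$$

Taking $y=X_T$ in the definition of $g_h$, we find that on a good path

$$\ln g\ge f-\frac12\sum_t m_t^2(1-v_t)-\frac{M^2}{2\Delta}.\tag{15}$$

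On every path the right-hand side of (15) is non-positive, and $\ln g\ge-\ln T$. Together with (14), this gives

$$\mathbf E\left(\ln g-\frac12\int_0^{hT}b_s^2\,ds\right)\ge u-\frac{KH}{\Delta}-\left(\frac4T+\frac H\Delta\right)\ln T\ge u-K\delta(1+|u|).\tag{16}$$

Let $\mathbf Q$ have density $\exp\bigl(-\int_0^{hT}b\,dB-\frac12\int_0^{hT}b^2\,ds\bigr)$. As $b$ is bounded, $Y$ is a standard Brownian motion on $[0,hT]$ under $\mathbf Q$. By induction over the trials, the path of $Y$ up to any time determines the path of $B$ up to that time. So $\tau<hT$ is a stopping time of $Y$. Brownian scaling and Lemma 10 now give

$$\mathbf E_{\mathbf Q}\,g\le\mathcal N_h(F)+\frac{1+3L\Delta}{T}\le\mathcal N(F)+K(1+L)\delta.$$

On the other hand, Jensen's inequality and (16) give

$$\mathbf E_{\mathbf Q}\,g\ge\exp\bigl(u-K\delta(1+|u|)\bigr)\ge e^u-K\delta(1+|u|)e^u\ge e^u-K\delta,$$

because $(1+|u|)e^u\le1$ for $u\le0$. This proves (12).

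### 6.5. Proof of Theorem 3: the lower bound

Fix a strategy for Learner that guarantees $F(X_T,V_T)\le c\,e^{G_T}$.

Suppose that in the first $n<T$ trials $\gamma_t=\frac12$ and $\omega_t\in\{0,1\}$. For $y\in\mathbb R$ put $d=(y-S_n)/(T-n)$ and $z=(T-n)d^2$. If $|d|\le1$, the adversaries can make all the remaining $x_t$ equal to $d$. With Expert predicting $\frac12$, they take $\omega_t=(1+d)/2$. With binary outcomes, they take $(\gamma_t,\omega_t)=(1-d/2,1)$ for $d\ge0$ and $(-d/2,0)$ for $d<0$. Learner then gains at most $d^2/2$ per trial, so

$$F\left(\frac y{\sqrt T},\frac{n+z}{T}\right)\le c\,e^{G_n+z/2}.$$

Since $ze^{-z/2}\le1$, it follows that

$$c\,e^{G_n}\ge F\left(\frac y{\sqrt T},\frac nT\right)k(y-S_n,T-n)-\frac LT-e^{-(T-n)/2}.\tag{17}$$

If $|d|>1$, the right-hand side is negative. So (17) holds for every $y$.

Now embed in $B$ the simple strategy in which Expert predicts $\frac12$ and Nature tosses a fair coin. Here $m_t=0$, $v_t=1$ and $S_n=B_{\sigma_n}$. Put $h=1-3\Delta/T$, and let $\tau<hT$ be any stopping time of $B$. Let $\nu$ be the first $n\le T$ with $\sigma_n\ge\tau$, or $T$ if there is none. In the filtration of $B$ sampled at the times $\sigma_n$, $\nu$ is a stopping time and, by Lemma 8, $e^{G_n}$ is a supermartingale. Hence $\mathbf Ee^{G_\nu}\le1$.

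On the event (11) we have $\sigma_T>\tau$ and

$$|\nu-\tau|\le2\Delta,\qquad|S_\nu-B_\tau|\le2,\qquad T-\nu\ge(hT-\tau)+\Delta.$$

By the Cauchy–Schwarz inequality, for all $y$,

$$\frac{(y-S_\nu)^2}{T-\nu}\le\frac{(y-B_\tau)^2}{hT-\tau}+\frac4\Delta.$$

Substituting this into (17) with $n=\nu$ and maximizing over $y$, we obtain on (11)

$$c\,e^{G_\nu}\ge g_h\left(\frac{B_\tau}{\sqrt T},\frac\tau T\right)-\frac2\Delta-\frac{L(2\Delta+1)}{T}-e^{-\Delta/2}.$$

Take expectations, allowing $4/T$ for the failure of (11), and maximize over $\tau$. This gives $c\ge\mathcal N_h(F)-K(1+L)\delta$. Lemma 10 completes the proof of Theorem 3. □

### 6.6. Proof of Corollary 4

The indicator of $\{(x,s):x\in A,\ |s-v|\le\eta\}$ lies between the $(1/\eta)$-regular functions

$$F^-(x,s)=\mathbf 1_A(x)\left(1-\frac{|s-v|}{\eta}\right)^+,\qquad F^+(x,s)=\mathbf 1_A(x)\min\left(1,\left(2-\frac{|s-v|}{\eta}\right)^+\right).$$

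By Theorem 3, the two limits lie between $\mathcal N(F^-)$ and $\mathcal N(F^+)$.

If $v<1$, the choice $\tau=v$ shows that $\mathcal N(F^-)$ is at least the asserted value. If $v=1$, take constant times $s\uparrow1$ and use the convergence of $W_s$ to $Z$ in total variation.

In the other direction,

$$\mathcal N(F^+)\le\mathbf E\sup_{0\le s<1,\ |s-v|\le2\eta}k\bigl(\operatorname{dist}(W_s,A),1-s\bigr).$$

Let $\eta\downarrow0$. For $v<1$ the supremum tends to $k(\operatorname{dist}(W_v,A),1-v)$. For $v=1$ it tends to 0 whenever $W_1\notin\bar A$. Bounded convergence finishes the proof. □

### 6.7. Proof of Theorem 5

*Continuity and monotonicity.* Clearly $N$ is non-increasing. For $F=\mathbf 1_{\{|x|>a\}}$, scaling gives $\mathcal N_h(F)=N(a/\sqrt h)$. So $N$ is continuous by Lemma 10.

To see that it is strictly decreasing, put $q_a(s)=k((a-|W_s|)^+,1-s)$, and let $\kappa$ be the exit time of $W$ from $(-a,a)$. Let $a'>a$. For every stopping time $\tau<1$, the difference $q_a(\tau\wedge\kappa)-q_{a'}(\tau)$ is non-negative. Consider the event

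$$\kappa\le\tfrac12,\qquad\max_{s\le1}|W_s|\le\tfrac12(a+a'),$$

which has positive probability and does not depend on $\tau$. On it the difference is at least $1-e^{-(a'-a)^2/8}$ if $\kappa\le\tau$, and at least $e^{-a^2}(1-e^{-(a'-a)^2/2})$ otherwise. Hence $N(a)>N(a')$.

*Small $a$.* Put $P(a)=\mathbf P(\max_{s\le1}|W_s|<a)$. It is classical [4] that $P(a)\sim\frac4\pi e^{-\pi^2/(8a^2)}$ as $a\to0$. For $a<1$,

$$P(a-a^3)\bigl(1-e^{-a^6/2}\bigr)\le1-N(a)\le P(a).$$

The left inequality holds because $q_a\le e^{-a^6/2}$ at all times on the paths with $\max|W_s|<a-a^3$. The right one follows from $\tau=\kappa\wedge s$ with $s\uparrow1$. Thus

$$-\ln(1-N(a))\sim\frac{\pi^2}{8a^2}\qquad(a\to0).\tag{18}$$

*Reduction to sequential testing.* Replacing $\tau$ by $\tau\wedge\kappa$ shows that

$$N(a)=\sup_\tau\mathbf E\max_{y=\pm a}k(y-W_\tau,1-\tau).$$

It is enough to use stopping times bounded away from 1. Up to such a time, the Brownian bridge from 0 to $y$ has density

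$$e^{y^2/2}(1-\tau)^{-1/2}\,k(y-W_\tau,1-\tau)$$

with respect to Wiener measure. Under the law of this bridge, $U_s=(1+s)W_{s/(1+s)}$ is a Brownian motion with drift $y$. Therefore

$$N(a)=2e^{-a^2/2}(1-\beta(a)),\qquad\beta(a)=\inf_{\sigma,\hat y}\mathbf E\left(1-\frac{\mathbf 1_{\{\hat y=y\}}}{\sqrt{1+\sigma}}\right).\tag{19}$$

Here the drift $y$ of $U$ is $\pm a$ with equal probabilities, $\sigma$ is a bounded stopping time of $U$, and $\hat y$ is a guess at $y$ made at time $\sigma$.

The choice $\sigma=0$ gives $\beta(a)\le\frac12$. The event $\{\sigma>1\}\cup\{\hat y\ne y\}$ has probability at least $\Phi(-a)$, the least error probability at time 1, where $\Phi$ is the normal distribution function. So $\beta(a)\ge(1-2^{-1/2})\Phi(-a)>0$, and

$$e^{-a^2/2}\le N(a)<2e^{-a^2/2}.\tag{20}$$

We now know that $N$ is a decreasing bijection of $(0,\infty)$ onto $(0,1)$, so $R(C)$ is well defined. The assertions about (5) follow from Theorem 3 and the criterion for (4). Relations (6) and (8) follow from (20) and (18).

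*Large $a$.* We compare (19) with Wald's problem [17],

$$w(a)=\inf_{\sigma,\hat y}\left(\mathbf P(\hat y\ne y)+\tfrac12\mathbf E\sigma\right).$$

The posterior error probability of the best guess at time $\sigma$ is $p=(1+e^{2a|U_\sigma|})^{-1}$. Optional stopping gives

$$2a^2\,\mathbf E\sigma=\mathbf E(2yU_\sigma)=\mathbf E\left((1-2p)\ln\frac{1-p}{p}\right).$$

Any constant value of $p$ in $(0,\frac12]$ can be approached by stopping when $|U|$ reaches a given level and truncating at a large time. So, with $\epsilon=1/(4a^2)$,

$$w(a)=\min_{0<p\le1/2}\left(p+\epsilon(1-2p)\ln\frac{1-p}{p}\right)=\epsilon\left(1+\ln\frac1\epsilon\right)+O(\epsilon^2\ln^2\epsilon).$$

For the last equality, note that only $p\le2\epsilon\ln(1/\epsilon)$ can compete with $p=\epsilon$. For such $p$ the expression being minimized equals $p+\epsilon\ln(1/p)+O(\epsilon^2\ln^2\epsilon)$.

The integrand in (19) is at most $\mathbf 1_{\{\hat y\ne y\}}+\sigma/2$, so $\beta(a)\le w(a)$. For the converse, put $s_0=8a^{-2}\ln a$. For large $a$ the integrand is at least

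$$(1-s_0)\left(\mathbf 1_{\{\sigma\le s_0,\ \hat y\ne y\}}+\tfrac12(\sigma\wedge s_0)\right).$$

If $\sigma>s_0$, stop instead at $s_0$ and guess according to the sign of $U_{s_0}$. This adds at most $\Phi(-a\sqrt{s_0})\le a^{-4}$ to the probability of error. Hence $\beta(a)\ge(1-s_0)(w(a)-a^{-4})$, and

$$\beta(a)=\frac{1+\ln(4a^2)}{4a^2}+O\left(\frac{\ln^2a}{a^4}\right).$$

By (19), $R=R(C)$ satisfies $2C=2R^2-\ln2-\ln(1-\beta(2R))$. Since $R^2=C+O(1)$ by (6), this gives (7). □

### 6.8. Proof of Theorem 7

In a smooth game $|x_t|\le K$. For $m=\sqrt{\psi''(\gamma)}(p-\gamma)$, Taylor's formula and (9) give

$$\lambda(p,\gamma)\ge\frac{m^2}{K},\qquad\left|\lambda(p,\gamma)-\frac{m^2}{2}\right|\le K|m|^3,\qquad\psi''(\gamma)\,p(1-p)\le1+K|m|.\tag{21}$$

*The upper bound.* Define $f$, $u$ and $H$ as in Section 6.4. By (21), $H\le K|u|$ and $v_t\le1+K|m_t|$. Put

$$\varepsilon=T^{-1/6},\qquad\Delta'=T^{5/6},\qquad m_t'=m_t\mathbf 1_{\{|m_t|\le\varepsilon\}},\qquad v_t'=\min(v_t,1).$$

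Define $b$ and $Y$ using $m_t'$ in place of $m_t$, and define $h$, $\tau$ and $g$ using $\Delta'$ in place of $\Delta$. Identity (13) becomes

$$S_T-Y_{\sigma_T}=\sum_t m_t'(1-v_t')+M+D,$$

where

$$M=\sum_t m_t'(v_t-\rho_t),\qquad D=\sum_t(m_t-m_t')-\sum_t m_t'(v_t-v_t').$$

As before, $\mathbf EM^2\le KH$. In place of (14) we have

$$\mathbf E\int_0^\infty b_s^2\,ds\le\mathbf E\sum_t(m_t')^2v_t'+K\varepsilon H.$$

Now call a path good if (11) holds and $\sum_t m_t^2\le1/\varepsilon$. The other paths have probability at most $4/T+\varepsilon H$. On a good path,

$$|D|\le(\varepsilon^{-1}+K)\sum_t m_t^2\le K\varepsilon^{-2},\qquad 0\le\sum_t(v_t-v_t')\le K\sqrt{T/\varepsilon}=o(\Delta').$$

For large $T$, therefore, (11) also holds on good paths with $v_t'$ and $\Delta'$ in place of $v_t$ and $\Delta$. The derivation of (15) gives, on these paths,

$$\ln g\ge f-\frac12\sum_t(m_t')^2(1-v_t')-\frac{M^2+K\varepsilon^{-4}}{\Delta'}.$$

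By (21), $\frac12(m_t')^2\le\lambda(p_t,\gamma_t)+K\varepsilon m_t^2$. So the left-hand side of (16) is at least

$$u-K\varepsilon H-\frac{K(H+\varepsilon^{-4})}{\Delta'}-\left(\frac4T+\varepsilon H\right)\ln T\ge u-K(1+|u|)\,\varepsilon\ln T.$$

Since $\Delta'/T=\varepsilon$, the argument after (16) applies with $\varepsilon\ln T$ in place of $\delta$.

*The lower bound.* We follow Section 6.5, using binary outcomes only. In the first phase Expert predicts a point $\gamma^*$ at which the maximum in (9) is attained, and Nature tosses a coin with mean $\gamma^*$. Again $m_t=0$, $v_t=1$, and $e^{G_n}$ is a supermartingale by Lemma 8. On (11) we now have $|S_\nu-B_\tau|\le K$ and $|\sum_{t\le\nu}x_t^2-\nu|\le\Delta$. These changes add at most $K/\Delta+L\Delta/T$ to the error.

For the second phase, the intermediate value theorem gives a constant $d_0>0$ such that each $d\in[-d_0,d_0]$ equals $\sqrt{\psi''(\gamma)}(\omega-\gamma)$ for some $\gamma\in[0,1]$ and $\omega\in\{0,1\}$. By (21) with $p=\omega$, Learner's gain in $T-n$ such trials is at most

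$$\frac z2+\frac{Kz^{3/2}}{\sqrt{T-n}},\qquad z=(T-n)d^2.$$

The function $z^{3/2}e^{-z/2}$ is bounded, and $e^{-z/2}\le e^{-d_0^2(T-n)/2}$ when $|d|>d_0$. So the last term of (17) is replaced by $K/\sqrt{T-n}$. For $n=\nu$ on (11), this is at most $K/\sqrt\Delta$. The rest of Section 6.5 gives $c\ge\mathcal N(F)-K(1+L)T^{-1/4}$, which is more than we need. □

## 7. Further research

We do not know the optimal rate in Theorem 3. The factor $\sqrt{\ln T/T}$ comes from the fluctuations of the Brownian clock in (11), and we have no matching lower bound. The exponent $1/6$ in Theorem 7 is unlikely to be the best.

The proof of Theorem 3 postpones part of the bias to the end of the game, and this is possible because only the total error matters. A functional limit theorem, covering for example the maximal partial sum, would need a different description of the limit. It would also be interesting to treat several weighted sums of errors at once, which would give a worst-case counterpart of the $\chi^2$ test of calibration.

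Finally, Theorem 7 leaves out the games in which $\psi''$ is unbounded. These include the fundamental loss functions of [16], for which $\gamma(1-\gamma)\psi''(\gamma)$ is bounded away from zero. In those games, with binary outcomes, the noise cannot be switched off, and we expect limit laws intermediate between $\mathcal N$ and the normal law.

## References

[1] J. Abernethy, A. Agarwal, P.L. Bartlett, A. Rakhlin, A stochastic view of optimal regret through minimax duality, Proc. 22nd Annu. Conf. on Learning Theory, 2009.

[2] J. Blessing, L. Jiang, M. Kupper, G. Liang, Convergence rates for Chernoff-type approximations of convex monotone semigroups, arXiv:2310.09830, 2023.

[3] M. Boué, P. Dupuis, A variational representation for certain functionals of Brownian motion, Ann. Probab. 26 (1998) 1641–1659.

[4] K.L. Chung, On the maximum partial sums of sequences of independent random variables, Trans. Amer. Math. Soc. 64 (1948) 205–233.

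[5] Y. Dolinsky, H.M. Soner, Duality and convergence for binomial markets with friction, Finance Stoch. 17 (2013) 447–475.

[6] N. Drenska, R.V. Kohn, Prediction with expert advice: a PDE perspective, arXiv:1904.11401, 2019.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[8] N.V. Krylov, On Shige Peng's central limit theorem, arXiv:1806.11238, 2018.

[9] D. Lamberton, L.C.G. Rogers, Optimal stopping and embedding, J. Appl. Probab. 37 (2000) 1143–1148.

[10] S. Peng, A new central limit theorem under sublinear expectations, arXiv:0803.2656, 2008.

[11] D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd Edition, Springer, Berlin, 1999.

[12] G. Shafer, V. Vovk, Probability and Finance: It's Only a Game!, Wiley, New York, 2001.

[13] Y. Song, A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem, arXiv:2610.15419, 2026.

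[14] V. Vovk, Aggregating strategies, Proc. 3rd Annu. Workshop on Computational Learning Theory, Morgan Kaufmann, San Mateo, CA, 1990, pp. 371–383.

[15] V. Vovk, Probability theory for the Brier game, Theoret. Comput. Sci. 261 (2001) 57–79.

[16] V. Vovk, The fundamental nature of the log loss function, arXiv:1502.06254, 2015.

[17] A. Wald, Sequential Analysis, Wiley, New York, 1947.
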